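# Generation of Multivariate Pointsets Depending Continuously on the Density

Claude

*Autonomous unpublished manuscript*

**AMS Subject Classification:** 65C10; 11K38; 41A60.
**Keywords:** Inversion Principle; Discrepancy; Asymptotic Expansions.

## Abstract

In one dimension the inversion principle produces $N$ equally weighted points which have discrepancy $1/(2N)$ and vary continuously with a positive density. We show that in every fixed dimension $d\ge2$ continuity costs a power of $N$, and we determine this power.

For densities on the unit cube which are uniformly bounded below and bounded in $C^s$, $s>0$, the smallest worst-case star discrepancy of a continuous rule has the exact order $N^{-(s+d)/(s+2d-1)}$. Near a fixed density this order is attained by points which have asymptotic expansions of every order $m<s$, uniformly in $N$.

For the class of all densities on $\mathbb R^d$ the order is $N^{-d/(2d-1)}$, exactly for $d=2$ and up to a logarithmic factor for $d\ge3$. For the half-space discrepancy and uniformly bounded densities on the cube it is $N^{-(d+1)/(3d-1)}$ up to a logarithmic factor, which for $d\ge4$ is slower than $N^{-1/2}$.

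## Zusammenfassung

Wir untersuchen Verfahren, die einer Dichte in stetiger Weise $N$ gleich gewichtete Punkte zuordnen. In jeder festen Dimension $d\ge2$ kostet die Stetigkeit im ungünstigsten Fall eine Potenz von $N$. Für die Sterndiskrepanz bestimmen wir den optimalen Exponenten bei beliebigen Dichten und bei gleichmäßig positiven Hölder-Dichten auf dem Würfel, für die Halbraumdiskrepanz bei gleichmäßig beschränkten Dichten auf dem Würfel.

## 1 Introduction

Particle methods replace a density $f$ by $N$ points of equal weight, and they must do so again whenever $f$ changes. For a density $f\sim a_0+\varepsilon a_1$ on the line, Struckmeier [16] proposed to move the old points instead. Expanding the inversion principle, he obtained

$$x^\varepsilon\sim x^{(0)}-\varepsilon\,\frac{A_1(x^{(0)})}{a_0(x^{(0)})},\qquad A_1(x)=\int_{-\infty}^x a_1 .\tag{1}$$

He proved that, for fixed $N$, the truncation raises the discrepancy by only $o(\varepsilon)$. The one formula (1) serves all perturbations $a_1$ and depends continuously on them. The velocity distributions of gas dynamics which motivated it are multivariate, and we ask what can replace it there.

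A small example shows the difficulty. Let

$$f(x,y;\varepsilon)=1+\varepsilon(2x-1)(2y-1)\qquad\text{on }[0,1]^2 .$$

To first order, inversion of the conditional distribution sends a uniform point $(u,t)$ to $(u,\ t+\varepsilon(2u-1)t(1-t))$. The preimage of a rectangle is no longer a rectangle, so the discrepancy of the input is not inherited. However,

$$f=x\,\bigl(1+\varepsilon(2y-1)\bigr)+(1-x)\bigl(1-\varepsilon(2y-1)\bigr)$$

is a sum of two products. We may therefore use two groups of $N/2$ points,

$$\bigl(\sqrt u,\ t+\varepsilon t(1-t)\bigr)\qquad\text{and}\qquad\bigl(1-\sqrt{1-u},\ t-\varepsilon t(1-t)\bigr).$$

With Hammersley points $(u,t)$ the discrepancy is $O(N^{-1}\log N+\varepsilon^2)$. A rule which has to serve all perturbations needs many such groups, and each group adds a rounding error. We will see that this loss is of topological origin, so that no continuous rule avoids it.

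Table I collects the results. The errors are worst-case errors over the class, and $L=\log(4N)$.

**TAB. I.** Discrepancy of $N$ equally weighted points in dimension $d\ge2$.

| Densities | Discrepancy | Known bound without continuity | Optimal order with continuity |
|---|---|---|---|
| on the cube, bounded below, bounded in $C^s$ | star | $L^{d-1/2}/N$ | $N^{-\frac{s+d}{s+2d-1}}$ (Theorem 5) |
| all on $\mathbb R^d$ | star | $L^{d-1/2}/N$ | $N^{-\frac d{2d-1}}$, up to $L^d$ if $d\ge3$ (Theorem 6) |
| on the cube, bounded by $B>1$ | half-space | $N^{-\frac{d+1}{2d}}$ | $N^{-\frac{d+1}{3d-1}}$, up to $L^3$ (Theorem 8) |

Theorem 3 gives the size of the jumps which a more accurate rule must have. Theorem 4 is the multivariate counterpart of (1).

**Remark 1.** The bounds in the third column are due to Aistleitner, Bilyk and Nikolov [1] and to Matoušek [14]. For $d\ge3$, Ullrich [17] has shown that over all measures the exponent $d-\frac12$ cannot be lowered below $d-1$. These results treat one measure at a time.

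The classical constructions which vary continuously with the density are the transformation of Hlawka and Mück [11] and inversion along a space-filling curve, cf. [10]. Their standard discrepancy bounds have order $N^{-1/d}$, up to logarithms. We know of no earlier result showing that all continuous rules lose a power of $N$.

Several ingredients come from elsewhere. Topological lower bounds for continuous approximation schemes are familiar from the theory of widths [7], where they exploit the number of parameters. Ours exploits the fact that numbers of points are integers. Treating the components of a mixture separately is the idea of [6] and [13]. The index set in Section 4 is of sparse grid type [3]. Averages of a quantile function over blocks occur in [18], and the Fourier estimate in Section 6 is in the spirit of [2].

Section 2 fixes the notation and Section 3 proves the lower bound for the star discrepancy. Sections 4 and 5 construct matching rules. Section 6 treats half-spaces, and Section 7 returns to the Chapman–Enskog density.

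## 2 Basic Notations

Throughout, $d\ge2$, $I=[0,1]^d$ and $L=\log(4N)$. Positive constants $c,C$ may depend on $d$ and on the parameters $s,\kappa,R,B$ introduced below, and on nothing else. Inequalities between vectors are meant coordinatewise.

<u>Distances</u>

A pointset $P=(x_1,\dots,x_N)$ in $\mathbb R^d$ is identified with the measure $\frac1N\sum_i\delta_{x_i}$. We write $\#(P,A)$ for the number of indices $i$ with $x_i\in A$.

**Definition 1.** *The star discrepancy and the half-space discrepancy of two probability measures are*

$$D(\mu,\nu)=\sup_{b\in\mathbb R^d}\bigl|(\mu-\nu)\{x\le b\}\bigr|,\qquad D^{hs}(\mu,\nu)=\sup_A|(\mu-\nu)(A)|,$$

*where $A$ runs over all open and closed half-spaces. The bounded Lipschitz distance $\rho(\mu,\nu)$ is the supremum of $|\int\Phi\,d(\mu-\nu)|$ over all $\Phi:\mathbb R^d\to[0,1]$ with $|\Phi(x)-\Phi(y)|\le|x-y|_\infty$.*

The error on an axis-parallel box is at most $2^dD$. On a slab between two hyperplanes $x_j=\text{const}$ it is at most $2D$. For two pointsets, Kantorovich duality and Birkhoff's theorem give

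$$\rho(P,P')=\min_\pi\frac1N\sum_i\min\bigl(1,|x_i-x'_{\pi(i)}|_\infty\bigr),\tag{2}$$

where $\pi$ runs over all permutations.

<u>Continuous rules</u>

**Definition 2.** *A rule on a class $\mathcal F$ of probability measures assigns to each $\mu\in\mathcal F$ a pointset $P(\mu)$ with $N$ points. It is continuous if every $x_i(\mu)$ is continuous with respect to weak convergence in $\mathcal F$. We put*

$$E_N(\mathcal F)=\inf_{P\text{ continuous}}\ \sup_{\mu\in\mathcal F}D(\mu,P(\mu)),$$

*and define $E_N^{hs}(\mathcal F)$ in the same way with $D^{hs}$.*

Our lower bounds use only the continuity of $P$ in the distance $\rho$. They therefore hold for unordered pointsets as well.

<u>Classes of densities</u>

For $s>0$ let $m_0$ be the largest integer less than $s$. The norm $\|g\|_s$ of a function on $I$ is the largest among the sup norms of its derivatives up to order $m_0$ and the $(s-m_0)$-Hölder constants, with respect to $|\cdot|_\infty$, of its derivatives of order $m_0$. By $\|g\|_0$ we mean the sup norm.

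**Definition 3.**

1. *$\mathcal M_c$ consists of the probability measures on $\mathbb R^d$ whose one-dimensional marginals have no atoms.*
2. *For $B>1$, $\mathcal B$ consists of the probability densities on $I$ with $f\le B$.*
3. *For $0<\kappa<1<R$, $\mathcal H^s$ consists of the probability densities on $I$ with $f\ge\kappa$ and $\|f\|_s\le R$.*
4. *For $0<r\le\kappa\le1$ and a probability density $a_0$ on $I$ with $\kappa\le a_0\le1/\kappa$,*
$$\mathcal U^s(a_0,r)=\Bigl\{a_0+g:\ \int g=0,\ \|g\|_s\le r\Bigr\}.$$

No smoothness of $a_0$ is assumed. Let $m_0<s'<s$. Then $\|g\|_{s'}\le\|g\|_s$, and by the Arzelà–Ascoli theorem the classes 3 and 4 are compact in the distance $\|f-f'\|_{s'}$. On these classes weak convergence is therefore the same as convergence in this distance.

<u>Known results</u>

**Theorem 1 [1].** *For every probability measure $\mu$ on $I$ and every $N$ there is a pointset $P$ in $I$ with $N\,D(\mu,P)\le CL^{d-1/2}$.*

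We also use the Halton sequence in $(0,1)^{d-1}$ [8]. For $k\le N$, the number of its first $k$ terms in a box $[0,b]$ differs from $k\operatorname{vol}[0,b]$ by at most $CL^{d-1}$.

**Theorem 2 [5].** *There is an orthogonal basis $\bigcup_{k\ge0}\Psi_k$ of $L_2[0,1]$ with $\Psi_0=\{1\}$ and $\#\Psi_k\le C2^k$ such that, for $\psi\in\Psi_k$:*

1. *$\int\psi^2=2^{-k}$, $\psi\in C^{m_0}[0,1]$, and $|\psi^{(q)}|\le C2^{kq}$ for $q\le m_0$.*
2. *$\psi$ vanishes outside a closed interval $I_\psi$ of length at most $C2^{-k}$. Each point lies in at most $C$ of the intervals of level $k$.*
3. *If $k\ge2$, then $\psi$ is orthogonal to the polynomials of degree at most $m_0$.*

These are the wavelets on the interval, with the coarsest scaling space split into $\Psi_0$ and $\Psi_1$.

## 3 Lower Bounds

We first show that $n$ real numbers cannot be rounded, even crudely, without a place where many of the roundings jump together.

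**Lemma 1.** *Let $H\ge1$ and $\beta\in\mathbb R^n$. Let $z:[-1,1]^n\to\mathbb Z^n$ be any map with*

$$|z(\theta)-\beta-H\theta|_1\le nH/5\qquad\text{for all }\theta.\tag{3}$$

*Then for every $\delta>0$ there are $\theta,\theta'$ with $|\theta-\theta'|_\infty\le\delta$ and $|z(\theta)-z(\theta')|_1\ge n/4$.*

**Proof.** We may assume $\delta\le1/10$. Take a finite continuous partition of unity $(\lambda_v)$, indexed by points $v$ of the cube, such that $\lambda_v(\theta)>0$ implies $|\theta-v|_\infty\le\delta/2$. The continuous map $\bar z=\sum_v\lambda_vz(v)$ satisfies

$$|\bar z(\theta)-\beta-H\theta|_1\le nH/4.\tag{4}$$

Choose $\tau\in(\mathbb Z+\frac12)^n$ with $|\tau-\beta|_\infty\le\frac12$. Let $\Pi$ be the coordinatewise projection onto $[-1,1]^n$. By Brouwer's theorem there is a $\theta$ with

$$\theta=\Pi\bigl(\theta-(\bar z(\theta)-\tau)/H\bigr).$$

If $\bar z_k(\theta)\ne\tau_k$, the projection is active in the coordinate $k$. Then $|\bar z_k(\theta)-\tau_k-H\theta_k|>H$, and so $|\bar z_k(\theta)-\beta_k-H\theta_k|>H/2$. By (4) this happens for at most $n/2$ indices. Hence at least $n/2$ coordinates of $\bar z(\theta)$ lie in $\mathbb Z+\frac12$.

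Fix $v$ with $\lambda_v(\theta)>0$. Then

$$\frac n4\le|\bar z(\theta)-z(v)|_1\le\sum_{v'}\lambda_{v'}(\theta)\,|z(v')-z(v)|_1 .$$

So $v$ and some $v'$ with $\lambda_{v'}(\theta)>0$ form the required pair. ■

From now on let

$$\alpha=\frac{d-1}{s+2d-1}.$$

**Theorem 3.** *Let $s\ge0$. There are $c_1,c_2>0$ with the following property. Let $P$ be any rule on $\mathcal U^s(a_0,r)$ such that $N\,D(f,P(f))\le\Delta$ for all $f$, where $\Delta\le c_1(Nr)^\alpha$. Then the class contains sequences $f_i,f_i'$ which converge in $\|\cdot\|_s$ to the same density and satisfy*

$$\rho\bigl(P(f_i),P(f_i')\bigr)\ge\frac{c_2}{N^2}\Bigl(\frac{Nr}\Delta\Bigr)^{\frac{2d-1}{s+d}}\qquad\text{for all }i.\tag{5}$$

*In particular, $P$ is not continuous.*

**Proof.** A hyperplane $x_1=\text{const}$ through one of the points has measure zero, so $\Delta\ge\frac12$.

Fix $\varphi\in C_c^\infty((0,1)^d)$ with $\int\varphi=0$ and $c_0=\int_{(0,1/2]^d}\varphi>0$. For an integer $M\ge1$ put $n=M^d$ and

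$$f_\theta(x)=a_0(x)+rM^{-s}\sum_{k\in\{0,\dots,M-1\}^d}\theta_k\,\varphi(Mx-k),\qquad\theta\in[-1,1]^n.\tag{6}$$

The terms of the sum have disjoint supports, so the derivatives of order $q$ of $f_\theta-a_0$ are $O(rM^{q-s})$. After multiplying $\varphi$ by a small constant we have $c_0\le1$ and $f_\theta\in\mathcal U^s(a_0,r)$ for all $M$ and $\theta$.

Let $Q_k=(k+(0,\frac12]^d)/M$ and $z_k(\theta)=\#(P(f_\theta),Q_k)$. Then

$$|z_k(\theta)-\beta_k-H\theta_k|\le2^d\Delta,\qquad\beta_k=N\int_{Q_k}a_0,\qquad H=c_0NrM^{-s-d}.$$

Suppose that

$$H\ge5\cdot2^d\Delta\qquad\text{and}\qquad M^{d-1}\ge128\,d\Delta.\tag{7}$$

Lemma 1 gives arbitrarily close $\theta,\theta'$ with $|z(\theta)-z(\theta')|_1\ge n/4$. Match the points of $P(f_\theta)$ with those of $P(f_{\theta'})$ in any way. Each pair contributes at most 2 to this difference. So for at least $n/8$ pairs some $Q_k$ contains exactly one of the two points.

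The faces of the $Q_k$ lie in $2dM$ hyperplanes. Put $h=\kappa M^{d-1}/(256\,dN)$. Since $f_\theta\le2/\kappa$, the number of points of $P(f_\theta)$ within distance $h$ of these hyperplanes is at most

$$2dM\,(2\Delta+4hN/\kappa)\le n/32+n/32 .$$

Thus at least $n/16$ pairs are at distance at least $h$. From $H\ge1$ we get $M^d\le N$ and $h\le1$. Now (2) yields

$$\rho\bigl(P(f_\theta),P(f_{\theta'})\bigr)\ge\frac{nh}{16N}=c\,\frac{M^{2d-1}}{N^2}.\tag{8}$$

It remains to satisfy (7). Let $M$ be the integer part of

$$M^*=\Bigl(\frac{c_0Nr}{5\cdot2^d\Delta}\Bigr)^{1/(s+d)}.$$

The assumption on $\Delta$ gives

$$M^*\ge c\,c_1^{-1/(s+d)}(Nr)^{1/(s+2d-1)},\qquad(Nr)^\alpha\ge\frac1{2c_1}.$$

For small $c_1$ it follows that $M\ge M^*/2\ge1$ and $M^{d-1}\ge(Nr)^\alpha\ge128\,d\Delta$. So (7) holds, and (8) gives (5). Finally let $|\theta-\theta'|_\infty\to0$ and pass to a convergent subsequence. ■

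**Corollary 1.** *For $s\ge0$,*

$$E_N(\mathcal U^s(a_0,r))\ge c\,\frac{(Nr)^\alpha}N,\qquad E_N(\mathcal H^s)\ge cN^{-\frac{s+d}{s+2d-1}},\qquad E_N(\mathcal B)\ge cN^{-\frac d{2d-1}}.$$

**Proof.** The first bound follows from Theorem 3. For a suitable constant $r$, the other two classes contain $\mathcal U^s(1,r)$ and $\mathcal U^0(1,r)$, respectively. ■

**Remark 2.** A truncated expansion whose coefficients depend continuously on $a_1$ is itself a continuous rule. For $d\ge2$ no such expansion can satisfy $D\le C(L^b/N+\varepsilon^2)$, with fixed $b$, for all $N$, all small $\varepsilon$ and all $a_1$ of mean zero with $\|a_1\|_s\le1$. Indeed, at $\varepsilon=N^{-1/2}$ the lower bound is $cN^{\alpha/2-1}$.

**Remark 3.** Consider a rule on $\mathcal B$ with $\Delta\le CL^b$, such as one given by Theorem 1. By the proof above, an arbitrarily small change of the density can force $cN/L^b$ points to move by $cN^{-1/d}/L^{b}$ each.

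## 4 Asymptotic Expansions

In this section $s>0$, $\eta=(s-m_0)/2$ and $s'=m_0+\eta$. A small part $w$ of the density will be represented by groups of points, each of which moves in one coordinate direction. These groups carry the whole perturbation.

**Lemma 2.** *There is $r_0\in(0,\kappa]$ with the following property. Let $M\ge1$ be a real number with $M^d\le r_0N$. Then there is a function $w$ on $I$ with $0\le w\le\kappa/2$ for which $N_1=N\int w$ is an integer. Moreover, for all $g$ with $\|g\|_s<\infty$, $\int g=0$ and $\|g\|_{s'}\le r_0$ there are pointsets $P_1(g)$ of $N_1$ points, continuous with respect to $\|\cdot\|_{s'}$, such that*

$$\Bigl|\#(P_1(g),[0,b])-N\int_{[0,b]}(w+g)\Bigr|\le C\bigl(M^{d-1}+N\|g\|_sM^{-s-d}+L^{2d^3}\bigr),\qquad b\in I.\tag{9}$$

**Proof.** *Step 1: decomposition of $g$.* Expand $g$ in the products $\psi_1\otimes\dots\otimes\psi_d$ with $\psi_i\in\Psi_{k_i}$. The term with $k=0$ vanishes. Taylor expansion of $g$ in a variable of largest level shows that every coefficient is at most $C\|g\|_s2^{-s|k|_\infty}$ in modulus. The same holds with $s'$ in place of $s$. The series therefore converges absolutely and uniformly.

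Assign each term to the first index $j$ with $k_j=|k|_\infty$. Write $\hat x_j$ for $x$ without its $j$-th coordinate. For $l\in\mathbb N_0^{d-1}$ let $\Psi_l$ be the set of products of $d-1$ basis functions with levels $l$. Collecting terms gives

$$g(x)=\sum_{j=1}^d\sum_l\sum_{\phi\in\Psi_l}g_{j,\phi}(x_j)\,\phi(\hat x_j).\tag{10}$$

The function $g_{j,\phi}$ is linear in $g$. It contains only levels $k_j\ge\max(1,|l|_\infty)$, so it has mean zero. For $k\ge1$ the primitive of $\psi\in\Psi_k$ is $O(2^{-k})$ and vanishes outside $I_\psi$. Summation over $k_j$ gives

$$|g_{j,\phi}^{(q)}|\le C\|g\|_{s'}2^{-\eta|l|_\infty}\quad(q\le m_0),\qquad\Bigl|\int_0^tg_{j,\phi}\Bigr|\le C\|g\|_s2^{-(s+1)|l|_\infty}.\tag{11}$$

*Step 2: truncation.* Let

$$\Lambda=\{l:\ 2^{|l|_1+|l|_\infty}\le M^d\}.$$

Put $u=|l|_1+|l|_\infty$ and $e=(d-1)|l|_\infty-|l|_1\ge0$. Then

$$d|l|_\infty=u+e,\qquad d|l|_1=(d-1)u-e .$$

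Every entry of $l$ is within $e$ of $|l|_\infty$, so at most $(e+1)^{d-1}$ indices $l$ share a given pair $(u,e)$. Summing first over $e$ and then over $u$, we obtain

$$\sum_{l\in\Lambda}2^{|l|_1}\le CM^{d-1},\qquad\sum_{l\notin\Lambda}2^{-|l|_1-(s+1)|l|_\infty}\le CM^{-s-d}.\tag{12}$$

The number $|l|_1-l_i$ is at most $(d-2)|l|_\infty$ and at most $u-|l|_\infty$. Hence it is at most $(d-2)u/(d-1)$, and

$$2^{|l|_1-l_i}\le M^{d-1-\frac1{d-1}}\qquad\text{for }l\in\Lambda\text{ and every }i.\tag{13}$$

For given $j,l,b$, at most $C$ functions $\phi\in\Psi_l$ have a nonzero integral over $[0,\hat b_j]$, and these integrals are $O(2^{-|l|_1})$. By (11) and (12), omitting all $l\notin\Lambda$ from (10) changes $\int_{[0,b]}g$ by at most $C\|g\|_sM^{-s-d}$.

*Step 3: the groups.* Split each factor of each remaining $\phi$ into its positive and negative parts, and discard the products which vanish identically. The truncated series becomes

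$$\sum_\sigma g_\sigma(x_j)\,\phi_\sigma(\hat x_j).$$

Here every index $\sigma$ has its own $j$ and $l\in\Lambda$, we have $g_\sigma=\pm g_{j,\phi}$, and $\phi_\sigma$ is a product of bounded nonnegative functions of one variable. By (12) there are at most $CM^{d-1}$ indices $\sigma$. For $\psi\in\Psi_k$ with $k\ge1$ we have $\int\psi^\pm=\frac12\int|\psi|\ge c\int\psi^2$. Hence $\int\phi_\sigma\ge c2^{-|l|_1}$.

Let $\gamma>0$. Define $w_\sigma$ as the smallest number not less than $\gamma2^{-\eta|l|_\infty}$ for which $n_\sigma=Nw_\sigma\int\phi_\sigma$ is an integer. Since $2^{|l|_1}\le r_0N2^{-|l|_\infty}$,

$$w_\sigma\le(\gamma+Cr_0)\,2^{-\eta|l|_\infty}.$$

Put

$$w(x)=\sum_\sigma w_\sigma\phi_\sigma(\hat x_j),\qquad G_\sigma(t)=\frac1{w_\sigma}\int_0^tg_\sigma .$$

The bounded overlap of the supports and (11) give

$$w\le C(\gamma+r_0),\qquad|G_\sigma^{(q)}|\le C\|g\|_{s'}/\gamma\quad(0\le q\le m_0+1).\tag{14}$$

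Choose first $\gamma$ and then $r_0$ so small that $w\le\kappa/2$ and $|G_\sigma'|\le\frac12$. Then $t+G_\sigma(t)$ is an increasing bijection of $[0,1]$.

The group $\sigma$ has $n_\sigma$ points and represents $(w_\sigma+g_\sigma(x_j))\phi_\sigma(\hat x_j)$. The $j$-th coordinate $X$ of its $i$-th point is the solution of

$$X+G_\sigma(X)=t_i,\qquad t_i=\frac{2i-1}{2n_\sigma}.\tag{15}$$

Its other coordinates come from the $i$-th Halton point, by applying the quantile functions of the normalized factors of $\phi_\sigma$. They do not depend on $g$. By (14), $X$ is a Lipschitz function of $g$ in the norm $\|\cdot\|_{s'}$.

*Step 4: the error.* Fix $b$. In the group $\sigma$ the condition $X\le b_j$ selects the first $k$ points, where

$$|k-n_\sigma(b_j+G_\sigma(b_j))|\le\tfrac12 .$$

By the property of the Halton sequence, the counting error of the group is at most $CL^{d-1}$.

Suppose that for every $i\ne j$ the number $b_i$ lies outside the interval $I_\psi$ of the corresponding factor. Then $[0,\hat b_j]$ contains either all or none of the support of $\phi_\sigma$, and the error is at most $\frac12$.

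By (13) and $\#\Lambda\le CL^{d-1}$, at most $CL^{d-1}M^{d-1-1/(d-1)}$ groups fail this condition. The total error of the groups is thus at most

$$CM^{d-1}+CL^{2d-2}M^{d-1-\frac1{d-1}}\le C\bigl(M^{d-1}+L^{2(d-1)^3}\bigr).$$

The last inequality follows by distinguishing whether $M^{1/(d-1)}$ exceeds $L^{2d-2}$ or not. Together with Step 2 this proves (9). ■

**Theorem 4.** *Let $s>0$ and $0<r\le r_0$. For every $N$ there is a continuous rule $P$ on $\mathcal U^s(a_0,r)$ with*

$$D(f,P(f))\le C\,\frac{(Nr)^\alpha+L^{2d^3}}N.\tag{16}$$

*Let $f=a_0+\varepsilon a_1$ with $\int a_1=0$, $\|a_1\|_s\le1$ and $0\le\varepsilon\le r$. For every integer $m$ with $0\le m<s$ the points of this rule satisfy*

$$\Bigl|x_i(f)-\sum_{q=0}^m\varepsilon^qx_i^{(q)}\Bigr|_\infty\le C\varepsilon^{m+1},\tag{17}$$

*where $x_i^{(q)}$ is a homogeneous polynomial of degree $q$ in $a_1$. The pointset $\bar P$ formed by the truncated sums satisfies*

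$$D(f,\bar P)\le D(f,P(f))+C\varepsilon^{m+1}.\tag{18}$$

**Proof.** For $N<1/r_0$ a constant rule suffices. Otherwise apply Lemma 2 with $M=\max(1,(Nr)^{1/(s+2d-1)})$. Represent the positive function $a_0-w$ by $N-N_1$ fixed points according to Theorem 1, and add them to $P_1(f-a_0)$. This gives (16).

Now compute $G=G_\sigma$ from $a_1$. Equation (15) reads $X+\varepsilon G(X)=t_i$, so

$$\partial_\varepsilon X=-\frac{G(X)}{1+\varepsilon G'(X)} .$$

By (14), the derivatives of $X$ with respect to $\varepsilon$ up to order $m_0+1$ are bounded by $C$. Taylor's formula gives (17). By Lagrange's inversion formula the coefficients of the moving coordinate are

$$X^{(0)}=t_i,\qquad X^{(q)}=\frac{(-1)^q}{q!}\,\frac{d^{q-1}}{dt^{q-1}}G(t)^q\Big|_{t=t_i}\quad(q\ge1).$$

Finally, since $f\le2/\kappa$, moving all points by at most $h$ raises the discrepancy by at most $2dh/\kappa$. This proves (18). ■

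The first order term $X^{(1)}=-G_\sigma(t_i)$ is formula (1), applied inside each group. By Corollary 1, the bound (16) is optimal in both $N$ and $r$ as soon as $(Nr)^\alpha\ge L^{2d^3}$.

To pass from small perturbations to the whole class $\mathcal H^s$, we interpolate between finitely many measures.

**Lemma 3.** *Let $\mu_1,\dots,\mu_J$ be probability measures on $I$. There are pointsets $P(\lambda)$ of $N$ points in $I$, continuous in the probability vector $\lambda$, such that*

$$N\,D\Bigl(\sum_j\lambda_j\mu_j,\ P(\lambda)\Bigr)\le CL^{d+1/2}\,\#\{j:\lambda_j>0\}.$$

**Proof.** Apply Theorem 1 in dimension $d+1$ to the product of the uniform distribution on $[0,1]$ and $\mu_j$. We get points $(t_i,y_i^j)$ with counting error at most $E=CL^{d+1/2}$, which we number so that $t_1\le\dots\le t_N$.

For $k\le N$ let $k'=\#\{i:t_i\le t_k\}$. Then $|k'-Nt_k|\le E$ and $0\le k'-k\le2E$. Hence

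$$\bigl|\#\{i\le k:y_i^j\le b\}-k\,\mu_j\{x\le b\}\bigr|\le6E .$$

For any run of consecutive indices the error is then at most $12E$.

Divide $[0,N]$ into consecutive intervals $V_j$ of lengths $N\lambda_j$, and put

$$x_i=\sum_j\operatorname{length}\bigl((i-1,i)\cap V_j\bigr)\,y_i^j .$$

The indices with $(i-1,i)\subset V_j$ form a run on which $x_i=y_i^j$. Fewer than $\#\{j:\lambda_j>0\}$ indices belong to no such run, and each of them adds an error of at most 1. ■

**Theorem 5.** *For $s>0$,*

$$cN^{-\frac{s+d}{s+2d-1}}\le E_N(\mathcal H^s)\le CN^{-\frac{s+d}{s+2d-1}}.$$

**Proof.** The lower bound is in Corollary 1. By compactness there are $f_1,\dots,f_J\in\mathcal H^s$ and a continuous partition of unity $(\lambda_j)$ on $\mathcal H^s$ such that $\lambda_j(f)>0$ implies $\|f-f_j\|_{s'}\le r_0$. They do not depend on $N$. The function $g=f-\sum_j\lambda_j(f)f_j$ has mean zero and satisfies $\|g\|_{s'}\le r_0$ and $\|g\|_s\le2R$.

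Take $M=N^{1/(s+2d-1)}$. We may assume that $N$ is large, so that $M^d\le r_0N$. Write

$$f=(w+g)+\sum_j\lambda_j(f)\,(f_j-w).$$

Represent the first term by Lemma 2, and the sum by Lemma 3 with $N-N_1$ points. The rule is continuous, and its counting error is at most $C(N^\alpha+L^{2d^3})\le CN^\alpha$. ■

## 5 Arbitrary Densities

The construction of Section 4 needs smoothness and a positive lower bound. We now show that the exponent belonging to $s=0$ is attained without either assumption.

**Theorem 6.** *For every class $\mathcal F$ with $\mathcal B\subset\mathcal F\subset\mathcal M_c$,*

$$cN^{-\frac d{2d-1}}\le E_N(\mathcal F)\le CL^dN^{-\frac d{2d-1}}.$$

*For $d=2$ the factor $L^d$ can be omitted, so that the exact order is $N^{-2/3}$.*

By Corollary 1, only the upper bound for $\mathcal M_c$ remains to be shown. We prepare it in four steps.

<u>Reduction to a grid</u>

Let $F_j$ be the marginal distribution functions of $\mu\in\mathcal M_c$. The copula $\hat\mu$ is the image of $\mu$ under $F=(F_1,\dots,F_d)$. It has uniform marginals, and $\mu\{x\le b\}=\hat\mu\{u\le F(b)\}$. Weak convergence in $\mathcal M_c$ implies uniform convergence of the $F_j$, so $\hat\mu$ depends continuously on $\mu$.

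**Lemma 4.** *There are maps $T_\mu:I\to\mathbb R^d$, jointly continuous in $\mu\in\mathcal M_c$ and the argument, such that $D(\mu,T_\mu P)\le D(\hat\mu,P)+d/N$ for every pointset $P$ in $I$.*

**Proof.** With $\delta=1/(4N)$ let

$$T_\mu(u)_j=\frac1\delta\int_\delta^{2\delta}F_j^{-1}\bigl((1-3\delta)u_j+t\bigr)\,dt .$$

The arguments of $F_j^{-1}$ lie in $[\delta,1-\delta]$. Under weak convergence the quantile functions converge boundedly and almost everywhere on this interval. This gives joint continuity.

The arguments also differ from $u_j$ by at most $2\delta$. So $u_j\le F_j(b_j)-2\delta$ implies $T_\mu(u)_j\le b_j$, which in turn implies $u_j\le F_j(b_j)+2\delta$. Since $\hat\mu$ has uniform marginals, the estimate follows. ■

Choose $J$ with $N\le2^J<2N$. Let $Z$ be the set of centres of the dyadic cubes of side $2^{-J}$ in $I$. Moving the mass of $\hat\mu$ in each cube to its centre gives a probability vector $p$ on $Z$. It is continuous in $\mu$, and $D(\hat\mu,p)\le d/N$. By Lemma 4 it suffices to approximate $p$ by a pointset in $I$ which is continuous in $p$.

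<u>Sparse weights</u>

Let $S=(J+1)^d\le CL^d$.

**Lemma 5.** *For every integer $n\ge1$ there is a continuous map $p\mapsto u$ of the probability vectors on $Z$ into themselves such that $u$ has at most $n$ nonzero entries and $D(p,u)\le dS^2/n$.*

**Proof.** A dyadic box is a product of dyadic intervals of lengths at least $2^{-J}$. Every $z\in Z$ lies in exactly $S$ dyadic boxes. Let $K(p)$ be the polytope of probability vectors $u$ on $Z$ with

$$u(Q)\ge p(Q)-S/n\qquad\text{for all dyadic boxes }Q.\tag{19}$$

It contains $p$. Let $u$ be its lexicographically smallest element, for a fixed numbering of $Z$.

For a fixed matrix $A$, the nonempty polyhedra $\{u:Au\ge b\}$ depend Lipschitz continuously on $b$ in the Hausdorff distance [12]. Hence the minimum of the first coordinate over $K(p)$ is continuous in $p$. Adding this value as a constraint and repeating the argument for the other coordinates shows that $u$ is continuous in $p$.

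The constraints (19) with $p(Q)\le S/n$ follow from $u\ge0$. Since $\sum_Qp(Q)=S$, there are at most $n-1$ others. Suppose that $u$ had more than $n$ nonzero entries. Then some vector $v\ne0$, supported on these entries, would give mass zero to $Z$ and to each of the remaining boxes. Both $u+tv$ and $u-tv$ would lie in $K(p)$ for small $t$, contradicting the minimality of $u$.

On $Z$, a set $A=\{x\le b\}$ is a disjoint union of at most $S$ dyadic boxes. Its complement is a disjoint union of at most $dS$ dyadic boxes. Applying (19) to both gives $|u(A)-p(A)|\le dS^2/n$. ■

<u>Splitting</u>

Fix an integer $M\ge1$. For each $j$ fix a total order on $Z$ in which the $j$-th coordinate is nondecreasing.

A nonzero vector $v\ge0$ on $Z$ is split in direction $j$ as follows. Place intervals of lengths $v_z$ side by side in the $j$-th order, and cut their union into $M$ equal parts. The $i$-th child of $v$ is the vector of the lengths of the overlaps with the $i$-th part.

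We split $v$ in direction 1, every child in direction 2, and so on. This gives $M^j$ *pieces* of level $j$, which we order lexicographically. They have three properties.

* **(a)** The pieces of one level are continuous in $v$, have equal mass and add up to $v$.
* **(b)** A piece $v'$ of level $d$ has at most $2d$ entries with $0<v'_z<v_z$, because each split creates at most two in a given child.
* **(c)** Given $b_j$, call a piece *low* if its support lies in $\{x_j\le b_j\}$, *high* if it lies in the complement, and *cut* otherwise. The children of a piece of level $j-1$ are, in this order, low pieces, at most one cut piece, and high pieces.

<u>Averaging</u>

For a step function $\Gamma:[0,N]\to I$ let $\nu_\Gamma$ be the image of the uniform distribution under $\Gamma$. Define the pointset $P_\Gamma$ by

$$x_i=\int_{i-1}^i\Gamma(t)\,dt.\tag{20}$$

Suppose that each coordinate of $\Gamma$ runs through a fixed list of values, on intervals whose lengths, possibly zero, depend continuously on the data. Then $P_\Gamma$ depends continuously on the data.

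A half-space *crosses* the block $(i-1,i)$ if $\Gamma$ takes values both inside and outside it on this block. A half-space and its complement are both convex. So for a block which is not crossed, $x_i$ lies on the same side as all values of $\Gamma$ on the block. If $A$ is the intersection of half-spaces $A_1,\dots,A_q$, it follows that

$$|\#(P_\Gamma,A)-N\nu_\Gamma(A)|\le\#\{\text{blocks crossed by some }A_j\}.\tag{21}$$

**Proof of Theorem 6.** *The general case.* Take $u$ from Lemma 5 and put $M=\lceil n^{1/d}\rceil$. Split the vector

$$v_z=\min(1,Nu_z).$$

Its mass is at most $n$, so every piece of level $d$ has mass at most 1.

Run through the pieces $v'$ of level $d$, and within each piece through $Z$ in a fixed order. Let $\Gamma$ take the value $z$ on an interval of length $v_z'\max(1,Nu_z)$. For fixed $z$ these lengths add up to $Nu_z$, so $\nu_\Gamma=u$. The pointset $P_\Gamma$ is continuous in $p$. Every piece, of any level, occupies an interval of positive length.

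We claim that the interval of a piece $v'$ of level $d$ meets at most $4d+4$ blocks on which $\Gamma$ is not constant. Call $z$ special if $0<v_z'<v_z$ or $v_z'=1$. By (b) there are at most $2d+1$ special points. Every other point in the support has $v_z'=v_z<1$, so its interval has length $v_z'$. These lengths add up to at most 1.

Remove the open intervals of the special points from the closed interval of the piece. What remains consists of at most $2d+2$ closed intervals of length at most 1, and each of them meets at most two blocks. Any other block which meets the piece lies inside the interval of one special point. This proves the claim.

Consider the half-space $\{x_j\le b_j\}$. By (c), at most $M^{j-1}$ pieces of level $j$ are cut, and they contain at most $M^{d-1}$ pieces of level $d$. By the claim they meet at most $(4d+4)M^{d-1}$ crossed blocks. Any other crossed block contains a common endpoint of a low and a high piece of level $j$. By (c) there are at most $2M^{j-1}$ such endpoints.

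Now (21) and Lemma 5 give

$$N\,D(p,P_\Gamma)\le d(4d+6)M^{d-1}+dNS^2/n .$$

For $n=\lceil SN^{d/(2d-1)}\rceil$ the right-hand side is at most $CSN^{(d-1)/(2d-1)}$.

*The case $d=2$.* Split $v=Np$ itself. Give the pieces of level 2 consecutive intervals of length $N/M^2$. On the interval of a piece let $\Gamma_j$, $j=1,2$, be the nondecreasing function whose distribution is the $j$-th marginal of that piece.

Consider a quadrant $\{x\le b\}$. If a piece is not cut in one of the two directions, its mass in the quadrant is determined by its marginals. Such a piece contributes equally to $Np$ and to $N\nu_\Gamma$. By (c), at most one piece of level 2 is cut in both directions. Hence $D(p,\nu_\Gamma)\le M^{-2}$.

At most one piece of level 1 is cut in the first direction, so the indicator of $\Gamma_1\le b_1$ changes its value at most $2M+1$ times. The function $\Gamma_2$ is monotone on each piece of level 1, so the indicator of $\Gamma_2\le b_2$ changes at most $2M-1$ times. By (21),

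$$N\,D(p,P_\Gamma)\le N/M^2+4M .$$

The choice $M=\lceil N^{1/3}\rceil$ completes the proof. ■

## 6 Half-Spaces

We use three further known results; see also [15, Chapter 5].

**Theorem 7.**

1. **[14]** *Let $0<\lambda\le1$. Every convex combination of indicators of half-spaces in $\mathbb R^d$ is uniformly within $\lambda$ of an average of at most $C\lambda^{-2d/(d+1)}$ such indicators.*
2. **[9]** *Let $0<\epsilon\le1$. For a family of finite unions of polyhedra of VC dimension at most $V$, there is a set of at most $C(V/\epsilon)\log(2/\epsilon)$ points of $I$ which meets every member whose volume in $I$ exceeds $\epsilon$.*
3. **[4]** *Any $n$ points in $\mathbb R^d$ can be ordered so that every half-space separates at most $Cn^{1-1/d}$ pairs of consecutive points.*

Part 1 is Matoušek's bound on approximations of set systems whose shatter function is $O(k^d)$. It is applied to a finite multiset of half-spaces, whose ranges consist of the half-spaces containing a given point.

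**Theorem 8.** *For every $B>1$,*

$$cN^{-\frac{d+1}{3d-1}}\le E_N^{hs}(\mathcal B)\le CL^3N^{-\frac{d+1}{3d-1}}.$$

**Proof.** *Lower bound.* Let $P$ be a continuous rule with $N\,D^{hs}(f,P(f))\le\Delta$ on $\mathcal B$. Choose $\gamma\in(0,\frac14)$ with $(1+\gamma)(1-2\gamma)^{-d}\le B$. For even $M$ consider the cubes

$$Q_k=(k+[\gamma,1-\gamma]^d)/M,\qquad k\in\{0,\dots,M-1\}^d.$$

Let $K$ be the set of the $n=M^d/2$ indices with even $k_1$. For $\theta\in[-1,1]^K$ let $f_\theta$ be constant on each cube and zero elsewhere, with the following masses for $k\in K$:

$$\int_{Q_k}f_\theta=(1+\gamma\theta_k)M^{-d},\qquad\int_{Q_{k+e_1}}f_\theta=(1-\gamma\theta_k)M^{-d}.$$

Then $f_\theta\in\mathcal B$. The complement of the cubes is covered by $d(M+1)$ slabs and half-spaces of mass zero. So at most $4dM\Delta$ points of $P(f_\theta)$ lie outside the cubes.

Take $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[\gamma,1-\gamma]^d$. For arbitrary signs put

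$$\Phi(x)=\sum_{k\in K}\pm\chi(Mx-k),\qquad\nu=N\bigl(P(f_\theta)-f_\theta\bigr).$$

We claim that

$$\Bigl|\int\Phi\,d\nu\Bigr|\le CM^{(d+1)/2}\Delta.\tag{22}$$

At most $2d\Delta$ points lie outside $I$. Moving them to the origin leaves the integral unchanged and replaces $\Delta$ by at most $(2d+1)\Delta$. So we may assume that $\nu$ is supported in $I$. Fourier inversion in polar coordinates gives

$$\Phi(x)=\int_{S^{d-1}}\phi_\omega(\omega\cdot x)\,d\omega,\qquad\phi_\omega(t)=\int_0^\infty\hat\Phi(\xi\omega)e^{2\pi i\xi t}\xi^{d-1}\,d\xi .$$

Since $\nu$ has total mass zero,

$$\int\Phi\,d\nu=\int_{S^{d-1}}\int_{-\sqrt d}^{\sqrt d}\phi_\omega'(t)\,\nu\{\omega\cdot x>t\}\,dt\,d\omega .$$

By Plancherel's theorem and the Cauchy–Schwarz inequality,

$$\iint|\phi_\omega'|^2\,dt\,d\omega=4\pi^2\int|\hat\Phi(\zeta)|^2|\zeta|_2^{d+1}\,d\zeta\le C\|\Phi\|_{L_2}\|\nabla^{d+1}\Phi\|_{L_2}\le CM^{d+1}.$$

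A second application of the Cauchy–Schwarz inequality proves (22).

Let $z_k(\theta)=\#(P(f_\theta),Q_k)$ and $\beta_k=NM^{-d}$ for $k\in K$, and let $H=\gamma NM^{-d}$. Choose the signs in (22) so that all terms add up, and account for the points outside the cubes. This gives

$$|z(\theta)-\beta-H\theta|_1\le CM^{(d+1)/2}\Delta+4dM\Delta .$$

Assume $H\ge1$. If the right-hand side exceeds $nH/5=\gamma N/10$, then $\Delta\ge cNM^{-(d+1)/2}$.

Otherwise Lemma 1 gives arbitrarily close $\theta,\theta'$ with $|z(\theta)-z(\theta')|_1\ge n/4$. By uniform continuity and (2), the two pointsets can then be matched with all distances less than $2\gamma/M$. No pair joins two different cubes. Only points outside the cubes can therefore account for the difference, and $n/4\le8dM\Delta$.

In either case

$$\Delta\ge c\min\bigl(M^{d-1},\,NM^{-(d+1)/2}\bigr).$$

Take $M=2\lceil N^{2/(3d-1)}\rceil$. For large $N$ we have $H\ge1$ and obtain $\Delta\ge cN^{2(d-1)/(3d-1)}$. For the remaining $N$ we use $\Delta\ge\frac12$.

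*Upper bound.* We first construct a single set $Z$ which carries good weights for every $f\in\mathcal B$. Put $q=2d/(d+1)>1$, and let $\tau$ be the largest power of 2 not exceeding $N^{-(d+1)/(3d-1)}$. Let $\lambda$ run through $\tau,2\tau,4\tau,\dots,1$.

Let $\phi$ be any convex combination of indicators of half-spaces. By part 1 of Theorem 7 there is an average $\phi_\lambda$ of at most $k_\lambda=\lceil C\lambda^{-q}\rceil$ indicators with $|\phi-\phi_\lambda|\le\lambda/2$.

Consider all sets $\{\psi>t\}$, where $\psi$ is an average of at most $k_\lambda$ indicators and $t\in\mathbb R$. They cut out at most $k_\lambda(k_\lambda+2)(Ck^d)^{k_\lambda}$ subsets of any $k$ points. So their VC dimension is at most $Ck_\lambda L$. Apply part 2 of Theorem 7 with $\epsilon=(\tau/\lambda)^q$, and let $Z$ be the union of the origin and the resulting sets for all $\lambda$. Then $Z$ does not depend on $\phi$, and

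$$\#Z\le CL^3\tau^{-q}.$$

Put $\phi^*=\max_Z\phi$. The set $\{\phi_\lambda>\phi^*+\lambda/2\}$ misses $Z$ and contains $\{\phi>\phi^*+\lambda\}$. Its volume in $I$ is therefore at most $(\tau/\lambda)^q$. Since $q>1$,

$$\int_I(\phi-\phi^*)_+\le\tau+\sum_\lambda\lambda\,(\tau/\lambda)^q\le C\tau .$$

Thus $\int\phi f\le\max_Z\phi+C\tau$ for all $\phi$ and all $f\in\mathcal B$. By the minimax theorem, each $f$ has a probability vector $u$ on $Z$ with $\int\phi f-\int\phi\,du\le C\tau$ for all $\phi$. The complement of a half-space is a half-space, so $D^{hs}(f,u)\le C\tau$.

Next we make $u$ continuous in $f$. The class $\mathcal B$ is weakly compact. The indicators of half-spaces form a precompact subset of $L_1(I)$, so weak convergence in $\mathcal B$ is the same as convergence in $D^{hs}$. Choose finitely many $f_j\in\mathcal B$, with vectors $u_j$ as above, and a continuous partition of unity $(\lambda_j)$ such that $\lambda_j(f)>0$ implies $D^{hs}(f,f_j)\le\tau$. Then $u(f)=\sum_j\lambda_j(f)u_j$ is continuous, and $D^{hs}(f,u(f))\le C\tau$.

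Order $Z$ by part 3 of Theorem 7. Let $\Gamma$ take the values $z\in Z$ in this order, on intervals of lengths $Nu(f)_z$. The pointset (20) is continuous in $f$, and (21) gives

$$N\,D^{hs}(f,P_\Gamma)\le CN\tau+C(\#Z)^{1-1/d}\le CL^3N^{\frac{2(d-1)}{3d-1}}.\qquad■$$

**Remark 4.** For each fixed density, independent random points have an expected half-space discrepancy of order $N^{-1/2}$. By Theorem 8, for $d\ge4$ no continuous rule reaches this accuracy on all of $\mathcal B$.

If a randomized method is continuous in the density once its random numbers are fixed, our lower bounds hold for every choice of these numbers. The bad density may depend on that choice. No lower bound is claimed for the expected error at a fixed density, or for points with unequal weights.

## 7 An Example from Rarefied Gas Flows

The number of parameters in the family (6) grows with $N$. This is necessary for the loss of a power.

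**Theorem 9.** *Let $\theta\mapsto\mu_\theta\in\mathcal M_c$ be weakly continuous on a compact cube in $\mathbb R^n$. There are pointsets $P(\theta)$, continuous in $\theta$, with*

$$D(\mu_\theta,P(\theta))\le C(n+1)\,\frac{L^{d+1/2}}N .$$

*Conversely, for $n=M^d$ there is such a family for which every continuous choice satisfies*

$$\sup_\theta D(\mu_\theta,P(\theta))\ge c\,\frac{n^{1-1/d}}N\qquad\text{whenever }N\ge n^{2-1/d}.$$

**Proof.** Weak convergence of copulas is convergence in $D$. Triangulate the cube so finely that the copulas $\hat\mu_\theta$ belonging to one simplex differ by at most $1/N$. Apply Lemma 3 to the copulas at the vertices, with the barycentric coordinates of $\theta$ as weights. At most $n+1$ weights are positive. Lemma 4 then gives the first assertion.

For the second, take the family (6) with $s=0$ and $a_0=r=\kappa=1$. For a continuous choice one of the two inequalities (7) must fail. Hence $\Delta\ge c\min(NM^{-d},M^{d-1})$. ■

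Consider the three-dimensional analogue of the modified Chapman–Enskog density of [16],

$$f(v)=\text{const}\cdot\Bigl(1+\frac\varepsilon2\Bigl[v^{\mathsf T}Av+(q\cdot v)\bigl(|v|_2^2-\tfrac52\bigr)\Bigr]\Bigr)^2e^{-|v|_2^2},\qquad v\in\mathbb R^3 .$$

The symmetric traceless matrix $A$ describes the stress and the vector $q$ the heat flux. The family has the eight parameters contained in $\varepsilon A$ and $\varepsilon q$. On any bounded range of these parameters, Theorem 9 provides continuously moving points with discrepancy $O(L^{7/2}/N)$.

Now leave the shape of the perturbation open, and consider all probability densities

$$f(v)=\pi^{-3/2}\bigl(1+\varepsilon a_1(v)\bigr)e^{-|v|_2^2},\qquad|a_1|\le1,$$

for a fixed $0<\varepsilon\le1$. Applying the distribution function of the Maxwellian in each coordinate preserves the star discrepancy and maps this class onto $\mathcal U^0(1,\varepsilon)$. By Corollary 1, every continuous rule has a worst-case discrepancy of at least $c\,\varepsilon^{2/5}N^{-3/5}$. The rule of Theorem 6 attains $O(L^3N^{-3/5})$.

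We do not know whether logarithmic factors are needed in Theorem 6 for $d\ge3$ or in Theorem 8. The exact dependence on $n$ in Theorem 9 is also open.
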